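# Minimax learning of constrained functional parameters from black-box nuisance estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Nabi, Hejazi, van der Laan and Benkeser estimate a constrained risk minimizer by inserting nuisance estimates into a constraint-specific path. Their main statistical guarantee is consistency, for squared error and one linear equality constraint. We determine the best performance of any estimator that knows only how accurate its nuisance estimates are. The risk and constraints may be nonconvex, may have jumps, and may depend nonlinearly on the unknown conditional distribution given a baseline covariate. Under $d$ equality constraints, the minimax error in risk and constraint satisfaction lies between $\omega(1/n)/4$ and $7\omega\{\log(2d+1)/n\}$ at every sample size $n$, where $\omega$ is a population-level Hellinger modulus. For any combination of equality and inequality constraints, we find the exact exponent of the minimax failure probability, and a necessary and sufficient condition for uniform consistency. For average total effect and natural direct effect constraints we compute the minimax rates under three losses and attain them with an explicit one-pass estimator.

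## 1 Introduction

A prediction function must often do more than predict well. It may have to reproduce a known treatment effect, carry no direct effect of a sensitive attribute, or keep an error rate below a prescribed level. These requirements involve the unknown distribution, so they must be learned along with the function. An estimator is therefore judged on two counts: how far its risk is from the constrained optimum, and how far it is from satisfying the constraints.

Nabi et al. (2024) approach this problem through a path of penalized risk minimizers, which their Theorem 1 characterizes under pathwise differentiability. Their Theorem 3 concerns squared error and one constraint $E\{\kappa_0(Z)\psi(Z)\}=0$. It shows that both errors of a plug-in estimator are $o_P(1)$ when the regression function, $\kappa_0$ and two scalar summaries are estimated consistently. In examples they also bound the $L^2$ error by the slowest nuisance rate. They leave finite-sample guarantees and nondifferentiable constraints open. Nabi and Benkeser (2024) extend the construction to path-specific effects and study its robustness.

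In machine learning, Chamon et al. (2023) and Rahimi et al. (2026) analyze empirical Lagrangian methods for constraints that are expectations of known losses. Chzhen et al. (2025) allow estimated constraint functions and give finite-sample upper bounds for classification. Minimax lower bounds are known for particular problems, such as fair classification under smoothness assumptions (Hou and Zhang, 2024). For scalar targets, Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) determine what can be achieved from nuisance error bounds alone. Hellinger-type moduli characterize the estimation of linear functionals over convex models (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Their analogues for general decisions usually carry a factor for the size of the model or decision space (Foster et al., 2021, 2022), and here both are infinite-dimensional. To our knowledge, no earlier result characterizes the minimax error of constrained learning with general nuisance-dependent constraints.

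We make three contributions. (i) *The minimax error under equality constraints.* Theorem 2, the main result, determines it up to a factor of order $\log(2d+1)$, and so up to absolute constants for one constraint. It holds for each sample size and each value of the nuisance estimates. (ii) *The exact failure exponent under general constraints.* Theorem 3 allows inequalities and separate tolerances. It replaces sufficient conditions for consistency by a necessary and sufficient one. (iii) *Explicit estimators and rates.* Theorems 4 and 5 give a one-pass estimator and prove it rate-optimal for the two causal constraints of Nabi et al. For the natural direct effect, its constraint error is of second order in the nuisance errors, while that of the plug-in estimator can be of first order.

## 2 Statistical estimation problem

***Risk and constraints.*** The data are independent draws $O_1,\dots,O_n$ of $O=(Z,Y)$ from a law $P$ on a standard Borel space. The vector $Z$ contains a baseline covariate $W$, and $P^w$ denotes the law of $O$ given $W=w$. Let $\mathbf\Psi$ be the set of all measurable functions $\psi$ of $Z$ with values in a prediction space $A$. We consider

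$$R_P(\psi)=E_P\,r\{P^W,Z,\psi(Z)\},\qquad G_P(\psi)=E_P\,g\{P^W,Z,\psi(Z)\}\in\mathbb R^{d+d'},\tag{1}$$

for known functions $r$ and $g$. Writing $G_P=(\Theta_P,\Omega_P)$, we impose $d$ equalities $\Theta_P(\psi)=0$ and $d'$ inequalities $\Omega_P(\psi)\le0$.

Every expected loss has this form. So does $E_P[\kappa_P(Z)\zeta\{\psi(Z)\}]$ when $\kappa_P$ is built from propensity scores, mediator densities or outcome regressions. The function $\zeta$ may be a threshold indicator.

***Nuisance information.*** Nuisance estimates are trained on an independent sample, on which we condition. Fix a probability measure $\mu$ whose $W$-marginal $\nu$ is atomless. The model is the set of laws compatible with the stated accuracy of those estimates:

$$\mathcal M=\Big\{P\ll\mu:\ \|dP_W/d\nu\|_\infty<K,\quad P^W\in\mathcal K(W)\text{ a.s.},\quad E_P\,e_l(P^W,W)<\epsilon_l\text{ for all }l\Big\}.\tag{2}$$

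The measurable restriction $\mathcal K$ expresses conditions such as overlap. The finitely many functions $e_l$ express error bounds such as $\|\psi_n-\psi_P\|_2^2<\epsilon$ or $\|\kappa_n-\kappa_P\|_1<\epsilon$. Here $\psi_P(Z)=E_P(Y\mid Z)$ and norms are taken under $P$. Thus (2) is a structure-agnostic model in the sense of Balakrishnan et al. (2023). We assume it is nonempty.

***Constrained optimum.*** For $\rho>0$ let $\Lambda=\{\lambda\in\mathbb R^d\times[0,\infty)^{d'}:\|\lambda\|_1\le\rho\}$, and define

$$D_P(\lambda)=\inf_{\psi\in\mathbf\Psi}\{R_P(\psi)+\lambda^\top G_P(\psi)\},\qquad R_P^*=\max_{\lambda\in\Lambda}D_P(\lambda).$$

Our theorems hold for every $\rho$. Lemma 1 shows that, under standard conditions, $R_P^*$ is the optimal constrained risk once $\rho$ is large enough. An estimator $\hat\psi$ is an element of $\mathbf\Psi$ that depends measurably on the data and on an independent random seed.

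## 3 Methods

### 3.1 Theoretical foundations

Neither $\mathcal M$ nor $\mathbf\Psi$ need be convex, so we enlarge both. Let $\mathcal Q$ be the set of finitely supported probability distributions $Q$ on $\mathcal M$, and identify $P$ with the point mass at $P$. Put

$$P_Q=\sum_PQ(P)P,\qquad (R_Q,G_Q)=\sum_PQ(P)(R_P,G_P),\qquad R_Q^*=\max_{\lambda\in\Lambda}\sum_PQ(P)D_P(\lambda).$$

In general $G_Q\neq G_{P_Q}$, so two mixtures can generate the same data and impose different constraints.

A *mixed predictor* is a measurable function $k(z,\upsilon)\in A$ of $z$ and a uniform seed $\upsilon\in[0,1]$. Its risk and constraint values are averaged over the seed. Finite mixtures of mixed predictors are again mixed predictors.

We collect the quantities to be controlled into $J=1+2d+d'$ *criteria*,

$$(F_1,\dots,F_J)(Q,k)=\big(R_Q(k)-R_Q^*,\ \ \rho\,\Theta_Q(k),\ \ -\rho\,\Theta_Q(k),\ \ \rho\,\Omega_Q(k)\big).$$

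Each $F_j$ is affine in $k$. It is also concave in $Q$, because $R_Q^*$ is a maximum of affine functions. The definition of $D_P$ gives

$$-F_1(Q,k)\le\max_{\lambda\in\Lambda}\lambda^\top G_Q(k)=\max\{0,F_2(Q,k),\dots,F_J(Q,k)\}.\tag{3}$$

### 3.2 Assumptions

We assume the following throughout, for conditional laws in $\mathcal K(w)$.

**(A1)** The functions $r$, $e_l$ and the coordinates of $g$ are measurable and bounded in absolute value by $B$.

**(A2)** For each $\varepsilon>0$ there is a measurable map $T:A\to A$ with finite range such that replacing $a$ by $T(a)$ changes $r$ and $g$ uniformly by at most $\varepsilon$.

Condition (A2) holds if $A$ is finite. It also holds if $A$ is a bounded interval and $r,g$ are uniformly Lipschitz in $a$ between finitely many fixed jumps. The size of the range of $T$ enters none of our bounds.

**Lemma 1.** *The value $R_P^*$ equals $\inf\{R_P(\psi):\Theta_P(\psi)=0,\ \Omega_P(\psi)\le0\}$ under either of the following conditions.*

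*(i) For some $\lambda\in\Lambda$, a feasible $\psi^*$ with $\lambda^\top G_P(\psi^*)=0$ minimizes $R_P+\lambda^\top G_P$.*

*(ii) For some $s>0$ with $\rho\ge2\sup|r|/s$, every point of $[-s,s]^d$ equals $\Theta_P(\psi)$ for some $\psi$ with $\Omega_P(\psi)\le-s$.*

The next two lemmas show that the enlargements cost nothing. The first uses random perturbations on small cells, as in Robins et al. (2009) and Balakrishnan et al. (2023). The second is a version of derandomization by hashing (Cotter et al., 2019). All proofs are in the supplementary materials.

**Lemma 2.** *Let $\Phi:\mathbb R^J\to[0,\infty)$ be lower semicontinuous and nondecreasing in each coordinate. For every estimator and every $Q\in\mathcal Q$,*

$$E_{P_Q^n}\Phi\{F(Q,\hat\psi)\}\le\sup_{P\in\mathcal M}E_{P^n}\Phi\{F(P,\hat\psi)\}.$$

**Lemma 3.** *Partition the range of $W$ into $N$ cells of $\nu$-measure $1/N$. Draw an independent uniform seed $\upsilon_c$ for each cell, and let $\psi^k(z)=k(z,\upsilon_c)$ when $w$ lies in cell $c$. For all $P\in\mathcal M$, all $j$ and all $\theta\in\mathbb R$,*

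$$E\exp\big[\theta\{F_j(P,\psi^k)-F_j(P,k)\}\big]\le\exp\{\theta^2(1+\rho)^2B^2K^2/(2N)\}.$$

### 3.3 Defining and characterizing a minimax path

In this subsection and the next, $d\ge1$ and $d'=0$. We measure performance by

$$\mathcal E_P(\psi)=\max\big\{|R_P(\psi)-R_P^*|,\ \rho\|\Theta_P(\psi)\|_\infty\big\},\qquad \mathcal R_n=\inf_{\hat\psi}\sup_{P\in\mathcal M}\big\{E_{P^n}\mathcal E_P(\hat\psi)^2\big\}^{1/2}.$$

The two terms of $\mathcal E_P$ are the two errors in Theorem 3 of Nabi et al. (2024), with $\rho$ setting their relative weight. By (3), $\max_jF_j=\max_j|F_j|$ at every $Q$, and at a point mass this common value is $\mathcal E_P$.

Let $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. For $\delta>0$ define the modulus

$$\omega(\delta)=\sup_{v,\,Q_1,\dots,Q_J}\ \frac{\inf_{\psi\in\mathbf\Psi}\sum_jv_jF_j(Q_j,\psi)}{1+\delta^{-1}\sum_jv_jh^2(P_{Q_j},\bar P)},\qquad \bar P=\sum_jv_jP_{Q_j},\tag{4}$$

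where $v$ ranges over probability vectors and each $Q_j$ over $\mathcal Q$. The numerator is a minimal penalized risk in which each criterion is evaluated under its own distribution. The denominator discounts distributions that one observation can tell apart. No estimator appears in (4).

Equal weights on two opposite criteria, with identical $Q_j$, show that $\omega\ge0$. It follows from (4) that $\omega(\delta)\le\omega(c\delta)\le c\,\omega(\delta)$ for $c\ge1$.

**Theorem 1.** *Let $\bar\omega>\omega(\delta)$. For every probability vector $u\in\mathbb R^J$ with positive entries, there are a mixed predictor $k_u$ and a measurable map $T_u$ from the sample space to a finite set of such vectors with*

$$F_j(Q,k_u)\le\bar\omega+\frac{2\bar\omega}{\delta}\Big[1-E_{P_Q}\sqrt{u_j/T_{u,j}(O)}\Big]\qquad\text{for all }j\text{ and all }Q\in\mathcal Q.\tag{5}$$

The family $\{k_u\}$ takes the place of the constraint-specific path. Averaging (5) with weights $u_j$ and applying Jensen's inequality gives $\sum_ju_jF_j(Q,k_u)\le\bar\omega$. Thus $u$ acts as a normalized Lagrange multiplier, and $k_u$ controls the corresponding penalized risk under all laws in the model at once. The map $T_u$ prescribes how to move along the path after one observation.

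### 3.4 Estimation of the constrained functional parameter

Take $\delta=(\log J)/n$. Start from the uniform vector $u^1$ and set

$$u^{i+1}=T_{u^i}(O_i),\qquad i=1,\dots,n.$$

Let $\bar k$ be the uniform mixture of $k_{u^1},\dots,k_{u^n}$, and return $\hat\psi=\psi^{\bar k}$ from Lemma 3 with $N$ large.

This recursion adapts exploration by optimization (Lattimore and Szepesvári, 2020; Foster et al., 2022). That method keeps weights on decisions or, in Chen and Rakhlin (2025), on sets of models. Here the weights are on the $J$ criteria, as in approachability (Blackwell, 1956). This is why the complexities of $\mathbf\Psi$ and $\mathcal M$ do not appear.

**Theorem 2.** *Under (A1) and (A2), with $d\ge1$ equality constraints, for every $n\ge1$,*

$$\frac14\,\omega\Big(\frac1n\Big)\ \le\ \mathcal R_n\ \le\ 7\,\omega\Big(\frac{\log(2d+1)}{n}\Big).$$

*In particular, $\omega(1/n)/4\le\mathcal R_n\le8\,\omega(1/n)$ when $d=1$. Moreover, for each $\bar\omega>\omega\{(\log J)/n\}$, the estimator above can be chosen so that*

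$$\sup_{P\in\mathcal M}P^n\big\{\mathcal E_P(\hat\psi)>\bar\omega\,(4+2x/\log J)\big\}\le e^{-x}\qquad\text{for all }x>0.$$

The constants do not depend on the loss, the constraints, the nuisance estimates, their accuracy, or $B$, $K$ and $\rho$.

### 3.5 On inequality constraints and separate tolerances

Now let $d$ and $d'$ be arbitrary. For tolerances $t\in\mathbb R^J$, the minimax failure probability is

$$\alpha_n(t)=\inf_{\hat\psi}\sup_{P\in\mathcal M}P^n\{F_j(P,\hat\psi)>t_j\text{ for some }j\}.$$

A zero tolerance on an inequality demands exact feasibility. Call $(Q_1,\dots,Q_J)$ *$t$-incompatible* if no $\psi\in\mathbf\Psi$ satisfies $F_j(Q_j,\psi)\le t_j$ for all $j$. Define

$$\mathcal I(t)=\inf\ \max_j\mathrm{KL}(S\,\|\,P_{Q_j}),$$

where the infimum is over $t$-incompatible tuples and probability measures $S$, and $\inf\emptyset=\infty$. We write $t+\varepsilon$ for the vector with entries $t_j+\varepsilon$.

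**Theorem 3.** *Let $L=(2+\rho)B+\|t\|_\infty$. For every $n\ge1$ and $\varepsilon>0$,*

$$\alpha_n(t)\ge2^{-J}e^{-Jn\mathcal I(t)},\qquad \alpha_n(t+\varepsilon)\le J\lceil2JL/\varepsilon\rceil^Je^{-n\mathcal I(t)}.$$

*If $\mathcal I(t-\varepsilon)\to\mathcal I(t)$ as $\varepsilon\downarrow0$, then for the fixed model $\mathcal M$,*

$$\lim_{n\to\infty}-n^{-1}\log\alpha_n(t)=\mathcal I(t).$$

Since $\mathcal I$ is monotone, the continuity condition fails at no more than countably many points of each line $\{t+s:s\in\mathbb R\}$.

The same Kullback–Leibler radius governs the exclusion of one among finitely many simple hypotheses (Mishra et al., 2024). Related exponents arise in data-driven optimization (Van Parys et al., 2021). Our upper bound extends the convex-programming tests of Goldenshluger et al. (2015) by choosing a predictor jointly with $J$ test statistics.

**Corollary 1.** *Consider a sequence of models $\mathcal M_n$ with $B,\rho,d,d'$ fixed. Some estimator has risk error and constraint violations that are $o_P(1)$ uniformly over $\mathcal M_n$ if and only if $n\mathcal I_n(s,\dots,s)\to\infty$ for every $s>0$. With equality constraints only, this is equivalent to $\omega_n(1/n)\to0$.*

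## 4 A class of problems with explicit estimators

The estimators of Section 3 use the error bounds $\epsilon_l$ and solve infinite-dimensional convex programs. For one equality constraint, a simpler recursion often suffices.

### 4.1 Conditions for risk and constraint control

Suppose we have predictors $\psi_{n,\lambda}$ and scores $\phi_\lambda(O)$, jointly measurable and indexed by $|\lambda|\le\rho$, with $|\phi_\lambda|\le b_\phi$. Starting from $s_1=0$, set

$$\lambda_i=\max\{-\rho,\min(s_i,\rho)\},\qquad s_{i+1}=s_i+\frac{\rho}{b_\phi\sqrt n}\,\phi_{\lambda_i}(O_i).\tag{6}$$

Let $\bar k$ be the uniform mixture of $\psi_{n,\lambda_1},\dots,\psi_{n,\lambda_n}$. The update is dual averaging (Nesterov, 2009), and we analyze it by a drift argument in the style of Yu et al. (2017). Write $\|\cdot\|_{\rm rms}$ for the root mean square over the data, and $P\phi=E_P\phi(O)$.

**Theorem 4.** *Suppose that $P$ satisfies the following conditions for all $|\lambda|\le\rho$:*

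*C1. $R_P(\psi_{n,\lambda})+\lambda\Theta_P(\psi_{n,\lambda})\le D_P(\lambda)+\eta$;*

*C2. $|P\phi_\lambda-\Theta_P(\psi_{n,\lambda})|\le\beta$;*

*C3. $P\phi_\rho\le0\le P\phi_{-\rho}$.*

*Then*

$$\|\Theta_P(\bar k)\|_{\rm rms}\le\beta+3b_\phi n^{-1/2},\qquad \|R_P(\bar k)-R_P^*\|_{\rm rms}\le\eta+\rho\,(2\beta+5b_\phi n^{-1/2}).$$

*If $A$ and the risk are convex and the constraint is linear, the same bounds hold for $n^{-1}\sum_i\psi_{n,\lambda_i}$.*

This theorem uses neither (1) nor (2). It yields a finite-sample counterpart of Theorem 3 of Nabi et al. (2024) in their own setting.

**Corollary 2.** *Take squared error, $\Theta_P(\psi)=P(\kappa_P\psi)$ and $A=[-b,b]$. Suppose that $|\psi_n|\le b$, that $\kappa_n$ is bounded, and that $\rho\ge8b/\|\kappa_n\|_1$. Let $\psi_{n,\lambda}$ be the projection of $\psi_n-\lambda\kappa_n/2$ onto $A$, and let $\phi_\lambda=\kappa_n\psi_{n,\lambda}$. Then C1–C3 hold with*

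$$\eta=\big(\|\psi_n-\psi_P\|_2+\tfrac\rho2\|\kappa_n-\kappa_P\|_2\big)^2,\qquad\beta=b\,\|\kappa_n-\kappa_P\|_1,\qquad b_\phi=b\sup|\kappa_n|.$$

### 4.2 Examples

Let $Z=(X,M,W)$, with treatment $X$, mediator $M$ and outcome $Y$ all binary, and take $K=2$. Write $\pi_P(x\mid w)$ and $f_P(m\mid x,w)$ for the conditional probabilities of $X$ and $M$. These and their estimates $\pi_n,f_n$ are restricted to $[c_0,1-c_0]$, where $0<c_0\le1/8$. The estimate $\psi_n$ takes values in $[0,1]$.

With $\Delta_\psi(m,w)=\psi(1,m,w)-\psi(0,m,w)$, the natural direct effect (NDE) is

$$\Theta_P(\psi)=E_P\sum_mf_P(m\mid0,W)\Delta_\psi(m,W)=P(\kappa_P\psi),\qquad\kappa_P(z)=\frac{(2x-1)f_P(m\mid0,w)}{\pi_P(x\mid w)f_P(m\mid x,w)}.$$

Deleting $M$ gives the average total effect (ATE). Let $\kappa_n$ be the plug-in estimate of $\kappa_P$. Let $\epsilon_Y,\epsilon_X,\epsilon_M,\epsilon_\kappa\in(0,1]$ denote strict bounds on the $L^2(P)$ errors of $\psi_n,\pi_n,f_n,\kappa_n$.

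We consider squared error with $A=[0,1]$, cross-entropy with $A=[c_0,1-c_0]$, and misclassification with $A=\{0,1\}$. In the last case the constraint applies to hard decisions. Put $q=2$ for the first two losses and $q=1$ for the third. We study three models.

| | Constraint | Error bounds imposed | $\eta$ | $\beta$ |
|---|---|---|---|---|
| (a) | ATE | $\epsilon_Y,\epsilon_X$ | $\epsilon_Y^q+\epsilon_X^q$ | $0$ |
| (b) | NDE | $\epsilon_Y,\epsilon_\kappa$ | $\epsilon_Y^q+\epsilon_\kappa^q$ | $\epsilon_\kappa$ |
| (c) | NDE | $\epsilon_Y,\epsilon_X,\epsilon_M$ | $\epsilon_Y^q+\epsilon_X^q+\epsilon_M^q$ | $\epsilon_X\epsilon_M$ |

**Theorem 5.** *Let $\rho\ge\rho_0=2/c_0^2$. For each row and each loss, $R_P^*$ is the optimal constrained risk, and*

$$\sup_{\psi_n,\pi_n,f_n}\mathcal R_n\ \asymp\ \min\{1,\ \eta+\rho(\beta+n^{-1/2})\}.$$

*For all values of the nuisance estimates, an instance of (6) that uses neither $\rho$ nor the error bounds satisfies*

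$$\|\Theta_P(\bar k)\|_{\rm rms}\lesssim\beta+n^{-1/2},\qquad\|R_P(\bar k)-R_P^*\|_{\rm rms}\lesssim\eta+\beta+n^{-1/2}$$

*uniformly over $\mathcal M$. All constants depend only on $c_0$.*

Taking $\rho=\rho_0\max\{1,(\beta+n^{-1/2})^{-1}\}$ shows that the constraint rate cannot be improved by any estimator whose risk error stays below a small constant.

Row (b) uses the two functional error bounds that appear in Theorem 3 of Nabi et al. With only that information, a first-order constraint error is unavoidable. Row (c) shows that separate bounds for $\pi_n$ and $f_n$ reduce it to a product. For example, if $q=2$ and all three nuisance errors are $n^{-1/4}$, then both errors of (6) are $O(n^{-1/2})$.

The plug-in estimator does not attain row (c). Let $\pi_n=f_n=1/2$, and let $\psi_n$ equal $3/4$ if $x=m$ and $1/4$ otherwise. The plug-in NDE of $\psi_n$ is zero, so that estimator returns $\psi_n$. If $f_P(1\mid0,w)=1/2+\epsilon_M/4$, its true NDE is $\epsilon_M/4$, even when $\pi_n$ and $\psi_n$ are exact.

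## 5 Discussion

Given nuisance estimates and their accuracy, the difficulty of constrained learning is set by one population-level question: how close can $J$ distributions be while no predictor meets each criterion under its own distribution? Neither differentiability nor convexity is needed to answer it.

The results have limits. We use sample splitting and bounded integrands. The lower bounds rely on an atomless covariate and on the absence of smoothness information in (2). Constraints normalized by unknown marginal probabilities, such as equalized risk among cases, have the form (1) only after those probabilities are replaced by estimates, which adds their estimation error. We have not closed the factor $\log(2d+1)$ in Theorem 2. With inequalities, the exponent is exact, but the finite-sample bounds differ by terms depending on $J$ and $\log(L/\varepsilon)$. Efficient computation of the general path, adaptation to unknown error bounds beyond Section 4, and numerical study remain open.

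# Supplementary Materials

Appendix S1 states the standard results we use. Appendix S2 proves the results of Section 3, and Appendix S3 those of Section 4.

## S1 Standard results

**Minimax theorem** (Fan, 1953). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If a real function $f(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

**Multiplier theorem** (Luenberger, 1969, Section 8.3). Let $V$ be concave and $c_1,\dots,c_J$ convex, all real-valued on a convex set. Suppose that all $c_j<0$ at some point, and that $V\le0$ wherever all $c_j\le0$. Then there are $\gamma_j\ge0$ with $V\le\sum_j\gamma_jc_j$ everywhere.

**Lyapunov's theorem.** The range of a finite atomless vector measure with values in a Euclidean space is convex.

We apply the minimax theorem to sets of measurable functions with values in a fixed compact convex Euclidean set. Modulo $\mu$-null sets, such a set is closed, bounded and convex in $L^2(\mu)$, hence weakly compact. The objectives below are convex. They are norm-continuous by bounded convergence, since every law in $\mathcal M$ is dominated by $\mu$. They are therefore weakly lower semicontinuous.

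Predictors enter these arguments as *kernels*, that is, functions of $z$ whose values are probability vectors on a finite set $A_0\subset A$. A kernel defines a mixed predictor. By (A2), we can choose $A_0$ so that replacing any $\psi$ by a suitable kernel changes every $F_j(Q,\cdot)$ by less than a prescribed amount.

## S2 Proofs for Section 3

### S2.1 Proof of Lemma 1

By (3), $R_P^*$ is at most the risk of any feasible predictor. Under (i), $D_P(\lambda)=R_P(\psi^*)$, which gives equality.

For (ii), the set $\{(R_P(\psi),G_P(\psi)):\psi\in\mathbf\Psi\}$ is convex. To see this, splice two predictors along a set of values of $W$ and apply Lyapunov's theorem. The minimax theorem then gives

$$R_P^*=\inf_\psi\{R_P(\psi)+\rho x(\psi)\},$$

where $x(\psi)\ge0$ is the largest constraint violation of $\psi$.

If $x=x(\psi)>0$, choose $\psi'$ with $\Theta_P(\psi')=-s\Theta_P(\psi)/x$ and $\Omega_P(\psi')\le-s$. The convex combination giving weight $x/(s+x)$ to $\psi'$ is feasible. Its risk is at most $R_P(\psi)+2x\sup|r|/s\le R_P(\psi)+\rho x$. ∎

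### S2.2 Proof of Lemma 2

Partition the range of $W$ into cells $C_1,\dots,C_N$ of $\nu$-measure $1/N$. For laws $\xi=(\xi_1,\dots,\xi_N)$ in the support of $Q$, define

$$\tilde P_\xi=\sum_c\xi_c(\,\cdot\cap\{W\in C_c\}).$$

Let $m_\xi$ be its total mass, and let $P_\xi=\tilde P_\xi/m_\xi$ when $m_\xi>0$. On $C_c$, the conditional laws of $P_\xi$ given $W$ are those of $\xi_c$.

*A coupling.* Independently for $i\le n$, draw a law $P_i$ from $Q$ and then $O_i$ from $P_i$. The data then have law $P_Q^n$. Independently of these and of the estimator's seed, draw $\xi'_1,\dots,\xi'_N$ i.i.d. from $Q$. Form $\xi$ from $\xi'$ by overwriting, for $i=1,\dots,n$, the entry of the cell containing $W_i$ with $P_i$.

With probability at least $1-n^2K/N$, the observations occupy distinct cells. On this event the joint law of $\xi$ and the data is

$$\prod_cQ(\xi_c)\ \prod_i\tilde P_\xi(do_i).\tag{7}$$

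*Concentration.* Let $f_P$, for $P$ in the support of $Q$, be functions bounded by $b$. They may depend on the data and the estimator's seed. Each cell contributes at most $bK/N$ in absolute value to the first sum below. Bounding the conditional variance under $\xi'$, and then changing at most $n$ entries, gives

$$E\Big|\sum_c\int_{\{W\in C_c\}}f_{\xi_c}\,d\xi_c-\sum_PQ(P)\int f_P\,dP\Big|\le bK\big(N^{-1/2}+2n/N\big).\tag{8}$$

We apply (8) three times as $N\to\infty$.

First take $f_P=1$ and $f_P=e_l(P^w,w)$. Then $m_\xi\to1$ in probability. Because the inequalities in (2) are strict and $Q$ has finite support, $P_\xi\in\mathcal M$ with probability tending to one.

Next take $f_P$ to be $r\{P^w,z,\hat\psi(z)\}$, or the corresponding coordinate of $g$. This shows that $(R_{P_\xi},G_{P_\xi})(\hat\psi)-(R_Q,G_Q)(\hat\psi)\to0$ in probability.

Finally, fix $\lambda$ and choose a near-minimizer in $D_P(\lambda)$ for each $P$ in the support of $Q$. Use on cell $C_c$ the one belonging to $\xi_c$. By (8), the positive part of $D_{P_\xi}(\lambda)-\sum_PQ(P)D_P(\lambda)$ tends to zero in probability. Both terms are $B$-Lipschitz on the compact set $\Lambda$, so $(R^*_{P_\xi}-R_Q^*)_+\to0$ in probability.

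*Conclusion.* Fix $\varepsilon>0$. With probability tending to one, the observed cells are distinct, $P_\xi\in\mathcal M$, $m_\xi\le1+\varepsilon$, and $F(P_\xi,\hat\psi)\ge F(Q,\hat\psi)-\varepsilon$ in every coordinate. The function $\Phi$ is bounded on bounded sets, so (7) gives

$$E_{P_Q^n}\Phi\{F(Q,\hat\psi)-\varepsilon\}\le(1+\varepsilon)^n\sup_{P\in\mathcal M}E_{P^n}\Phi\{F(P,\hat\psi)\}.$$

Let $\varepsilon\downarrow0$, and use lower semicontinuity and monotone convergence. ∎

### S2.3 Proof of Lemma 3

Up to a constant, $F_j(P,\psi^k)$ is a sum of $N$ independent terms, each bounded in absolute value by $(1+\rho)BK/N$. Its mean is $F_j(P,k)$. Apply Hoeffding's lemma. ∎

### S2.4 Proof of Theorem 1

Put $\gamma=2\bar\omega/\delta$, $\varepsilon=\{\bar\omega-\omega(\delta)\}/2$ and $\tau=\varepsilon/(\gamma J)$. Choose $A_0$ so that passing to kernels changes each criterion by at most $\varepsilon$. For a kernel $k$ and a measurable map $T$ into the probability vectors of $\mathbb R^J$, let

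$$f_{j,Q}(k,T)=F_j(Q,k)+\gamma(1+J\tau)\,E_{P_Q}\sqrt{u_j/\{T_j(O)+\tau\}}.$$

This function is convex in $(k,T)$ and concave in $Q$.

We claim that every finite convex combination of these functions has minimum at most $\bar\omega+\gamma$. By concavity in $Q$, it suffices to treat combinations $\sum_jv_jf_{j,Q_j}$. Let $p_j$ be the density of $P_{Q_j}$, and put

$$\bar p=\sum_jv_jp_j,\qquad h_j^2=h^2(P_{Q_j},\bar P),\qquad H=\sum_jv_jh_j^2.$$

Choose $T_j=v_jp_j/\bar p$ where $\bar p>0$. By the Cauchy–Schwarz inequality,

$$\sum_jv_jE_{P_{Q_j}}\sqrt{\frac{u_j}{T_j+\tau}}\le\sum_j\sqrt{u_jv_j}\,(1-h_j^2)\le\Big\{\sum_jv_j(1-h_j^2)^2\Big\}^{1/2}\le\sqrt{1-H}\le1-\frac H2.$$

By (4), the minimum of the combination is therefore at most

$$\omega(\delta)(1+H/\delta)+\varepsilon+\gamma(1-H/2)+\gamma J\tau\le\bar\omega+\gamma,$$

which proves the claim.

Apply the minimax theorem, with $\mathcal Y$ the finitely supported distributions on pairs $(j,Q)$. It gives one pair $(k_u,T)$ with $f_{j,Q}(k_u,T)\le\bar\omega+\gamma$ for all $j$ and $Q$.

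Round each $T_j+\tau$ up to a multiple of $\tau$, and normalize the resulting vector to obtain $T_u$. This map has finite range and satisfies $T_{u,j}\ge(T_j+\tau)/(1+2J\tau)$. Since $\sqrt{1+2J\tau}\le1+J\tau$, inequality (5) follows. ∎

### S2.5 Proof of Theorem 2

*Upper bound.* Let $\delta=(\log J)/n$. Apply Theorem 1 with some $\omega'\in(\omega(\delta),\bar\omega)$ in place of $\bar\omega$, and put $\theta=(\log J)/(2\omega')$. The recursion can reach only finitely many vectors, so the estimator is measurable.

Fix $P\in\mathcal M$ and $j$. Let $m_i$ be the conditional mean of $(u_j^i/u_j^{i+1})^{1/2}$ given $O_1,\dots,O_{i-1}$. By (5),

$$-\log m_i\ge1-m_i\ge(\theta/n)\{F_j(P,k_{u^i})-\omega'\}.$$

The product $\prod_i(u_j^i/u_j^{i+1})^{1/2}/m_i$ has mean one. Its numerator telescopes to $(u_j^1/u_j^{n+1})^{1/2}\ge J^{-1/2}$. Hence

$$Ee^{\theta F_j(P,\bar k)}\le J^{1/2}e^{\theta\omega'}=J.$$

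Apply Lemma 3 conditionally on the data and sum over $j$. This gives $Ee^{\theta\mathcal E_P(\hat\psi)}\le J^2e^{\varepsilon_N}$, where $\varepsilon_N\to0$ does not depend on $P$. By Markov's inequality, with probability at least $1-e^{-x}$,

$$\mathcal E_P(\hat\psi)\le\omega'\{4+2(x+\varepsilon_N)/\log J\}.$$

For $N$ large this implies the stated tail bound for all $x>0$. Comparison with a standard exponential variable then gives

$$\|\mathcal E_P(\hat\psi)\|_{\rm rms}\le\bar\omega\,(4+2\sqrt2/\log3)<7\bar\omega.$$

Let $\bar\omega\downarrow\omega(\delta)$. For $d=1$, use $\omega(c/n)\le c\,\omega(1/n)$ and $7\log3<8$.

*Lower bound.* Let $\hat\psi$ have worst-case root mean square error $\mathcal R$. Lemma 2 with $\Phi(x)=(\max_jx_j)_+^2$, together with (3), gives

$$E_{P_Q^n}F_j(Q,\hat\psi)^2\le\mathcal R^2\qquad\text{for all }j\text{ and }Q\in\mathcal Q.\tag{9}$$

Fix $v,Q_1,\dots,Q_J$, and keep the notation $p_j,\bar p,h_j,H$ of S2.4. Put

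$$\bar Q=\sum_jv_jQ_j,\qquad\theta_j=(1+nh_j^2)^{-1},\qquad Q_j'=\theta_jQ_j+(1-\theta_j)\bar Q.$$

If $h_j>0$, the Cauchy–Schwarz inequality gives

$$(\sqrt{p_j}+\sqrt{\bar p})^2\le\frac{\theta_jp_j+(1-\theta_j)\bar p}{\theta_j(1-\theta_j)}.$$

Consequently,

$$\chi^2(\bar P\,\|\,P_{Q_j'})=\int\frac{\theta_j^2(p_j-\bar p)^2}{\theta_jp_j+(1-\theta_j)\bar p}\,d\mu\le\frac{2\theta_jh_j^2}{1-\theta_j}=\frac2n.$$

If $h_j=0$, this divergence is zero. By (9) and a change of measure,

$$E_{\bar P^n}|F_j(Q_j',\hat\psi)|\le(1+2/n)^{n/2}\mathcal R\le e\mathcal R,\qquad E_{\bar P^n}|F_j(\bar Q,\hat\psi)|\le\mathcal R.$$

Concavity in $Q$ gives

$$F_j(Q_j,\hat\psi)\le(1+nh_j^2)F_j(Q_j',\hat\psi)-nh_j^2F_j(\bar Q,\hat\psi).$$

Multiply by $v_j$, sum, and take expectations under $\bar P^n$. The numerator in (4) is then at most $(e+1)(1+nH)\mathcal R$. Hence $\omega(1/n)\le4\mathcal R$. ∎

### S2.6 Proof of Theorem 3

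*Lower bounds.* Take a $t$-incompatible tuple and a measure $S$ with $c=\max_j\mathrm{KL}(S\|P_{Q_j})<\infty$. Let an estimator have worst-case failure probability $\alpha$. One of the events $E_j=\{F_j(Q_j,\hat\psi)>t_j\}$ always occurs, so $S^n(E_j)\ge1/J$ for some $j$.

Lemma 2, applied to the indicator that some coordinate exceeds its tolerance, gives $P_{Q_j}^n(E_j)\le\alpha$. By data processing,

$$nc\ge J^{-1}\log(1/\alpha)-\log2.$$

Taking the infimum over tuples and $S$ proves the finite-sample bound.

For $\varepsilon>0$, the law of large numbers shows that $dS^n/dP^n_{Q_j}\le e^{n(c+\varepsilon)}$ for all $j$ with $S^n$-probability tending to one. Thus $\alpha\ge e^{-n(c+\varepsilon)}\{1/J-o(1)\}$, uniformly over estimators. It follows that

$$\limsup_n-n^{-1}\log\alpha_n(t)\le\mathcal I(t).\tag{10}$$

*Upper bound.* We may assume $\mathcal I(t)>0$. Fix $0<c<\mathcal I(t)$, and replace $F_j$ by $F_j-t_j$, so that $|F_j|\le L$. Put

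$$\eta=\varepsilon/12,\qquad N_0=\lceil2JL/\varepsilon\rceil,\qquad\mathcal V=\{1/N_0,2/N_0,\dots,1\}^J.$$

Steps 1–3 concern a fixed $v\in\mathcal V$.

*Step 1: multipliers.* The function $V(Q_1,\dots,Q_J)=\inf_\psi\sum_jv_jF_j(Q_j,\psi)$ is concave and at most $JL$. If some $S$ has $\mathrm{KL}(S\|P_{Q_j})\le c$ for all $j$, then the tuple is compatible and $V\le0$.

The divergences are jointly convex, and they vanish when all $Q_j$ are equal and $S=P_{Q_1}$. Apply the multiplier theorem on the convex set where they are finite, and add $\eta/(Jc)$ to each multiplier. We obtain $\gamma_j>0$ with

$$V\le\eta+\sum_j\gamma_j\{\mathrm{KL}(S\|P_{Q_j})-c\}.$$

Let $\gamma=\sum_j\gamma_j$ and $w_j=\gamma_j/\gamma$. With $p_j$ the density of $P_{Q_j}$, let $\mathcal A=\int\prod_jp_j^{w_j}d\mu$. If $\mathcal A>0$, the law $S$ with density $\prod_jp_j^{w_j}/\mathcal A$ satisfies $\sum_jw_j\mathrm{KL}(S\|P_{Q_j})=-\log\mathcal A$. For every tuple, including those with $\mathcal A=0$, we therefore have

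$$\mathcal A\,e^{V/\gamma}\le e^{\eta/\gamma-c}.\tag{11}$$

*Step 2: test functions.* For $\tau\in(0,1]$ set

$$\tilde p_j=p_j+\tau\sum_lp_l,\qquad\tilde s=\prod_j\tilde p_j^{\,w_j},\qquad\phi_j=\gamma_j\log(\tilde p_j/\tilde s),$$

with $\phi_j=0$ where all densities vanish. Then

$$\sum_j\phi_j=0,\qquad|\phi_j|\le\gamma_j\log(1+1/\tau),\tag{12}$$

and $P_{Q_j}e^{-\phi_j/\gamma_j}\le\int\tilde s\,d\mu$.

The map $x\mapsto\prod_jx_j^{w_j}$ is homogeneous of degree one and uniformly continuous on $[0,2]^J$. Hence $\int\tilde s\,d\mu\to\mathcal A$ as $\tau\downarrow0$, uniformly over tuples. By (11) and $V\le JL$, we can fix $\tau$ so that, for all tuples,

$$V+\gamma\log\int\tilde s\,d\mu\le2\eta-\gamma c.$$

Choose $A_0$ so that passing to kernels increases $V$ by at most $\eta$. Over kernels $k$ and functions $\phi$ satisfying (12), consider

$$\sum_j\big\{v_jF_j(Q_j,k)+\gamma_j\log P_{Q_j}e^{-\phi_j/\gamma_j}+\gamma_jc\big\}.$$

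This is convex in $(k,\phi)$ and concave in the tuple. For each tuple its minimum is at most $3\eta$. The minimax theorem gives a single pair $(k_v,\phi)$ with $\sum_jb_j\le3\eta$, where

$$b_j=\sup_{Q\in\mathcal Q}\big\{v_jF_j(Q,k_v)+\gamma_j\log P_Qe^{-\phi_j/\gamma_j}+\gamma_jc\big\}.$$

*Step 3: confidence bounds.* Define

$$U_{v,j}=\min\Big[L,\ v_j^{-1}\Big\{b_j+n^{-1}\sum_i\phi_j(O_i)\Big\}\Big].$$

By (12), $\sum_jv_jU_{v,j}\le\varepsilon/4$. For $P\in\mathcal M$, the event $F_j(P,k_v)>U_{v,j}$ implies

$$-\sum_i\phi_j(O_i)/\gamma_j>n\log Pe^{-\phi_j/\gamma_j}+nc.$$

By Markov's inequality this has probability at most $e^{-nc}$.

*Step 4: aggregation.* With probability at least $1-JN_0^Je^{-nc}$, we have $F_j(P,k_v)\le U_{v,j}$ for all $v$ and $j$. On this event $|U_{v,j}|\le L$. Every probability vector $u$ is within $\ell^1$-distance $J/N_0$ of some $v\in\mathcal V$, and for this $v$,

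$$\sum_ju_jU_{v,j}\le\varepsilon/4+JL/N_0\le3\varepsilon/4.$$

Let $(a_v)$ be the probability vector on $\mathcal V$ of least Euclidean norm that minimizes $\max_j\sum_va_vU_{v,j}$. By the minimax theorem, this minimum is at most $3\varepsilon/4$ on the event above. The mixture $\sum_va_vk_v$ then has every criterion at most $3\varepsilon/4$.

By Lemma 3, the probability that removing the randomization adds more than $\varepsilon/4$ to some criterion tends to zero as $N\to\infty$, uniformly in $P$. Letting $c\uparrow\mathcal I(t)$ proves the upper bound.

Applied at $t-\varepsilon$, this bound gives $\liminf_n-n^{-1}\log\alpha_n(t)\ge\mathcal I(t-\varepsilon)$. Together with (10), this proves the limit. ∎

### S2.7 Proof of Corollary 1

By (3), the stated property means that $\max_jF_j(P,\hat\psi)\le o_P(1)$ uniformly. The lower bound of Theorem 3 gives necessity. Its upper bound gives $\alpha_n(s,\dots,s)\to0$ for each $s>0$, and letting $s=s_n$ decrease slowly to zero gives sufficiency. The last claim follows from Theorem 2, because $\mathcal E_P$ is bounded. ∎

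## S3 Proofs for Section 4

### S3.1 Proof of Theorem 4

Write $\tau=\rho/(b_\phi\sqrt n)$ and $x_i=\phi_{\lambda_i}(O_i)$.

The function $U(s)=(|s|-\rho)_+^2$ has a 2-Lipschitz derivative, and C3 gives $U'(s_i)P\phi_{\lambda_i}\le0$. Thus $EU(s_{n+1})\le n\tau^2b_\phi^2=\rho^2$, and $\|s_{n+1}\|_{\rm rms}\le2\rho$. Since $s_{n+1}=\tau\sum_ix_i$,

$$\Big\|n^{-1}\sum_ix_i\Big\|_{\rm rms}\le2b_\phi n^{-1/2}.$$

The martingale average $n^{-1}\sum_i(x_i-P\phi_{\lambda_i})$ has root mean square at most $b_\phi n^{-1/2}$. With C2, this proves the constraint bound.

Now let $U_0\ge0$ satisfy $U_0(0)=0$ and $U_0'(s)=\max\{-\rho,\min(s,\rho)\}$. Its derivative is 1-Lipschitz, so

$$0\le U_0(s_{n+1})\le\tau\sum_i\lambda_ix_i+n\tau^2b_\phi^2/2.$$

Hence $-n^{-1}\sum_i\lambda_ix_i\le\rho b_\phi/(2\sqrt n)$. By C1, C2 and $D_P(\lambda)\le R_P^*$,

$$R_P(\bar k)-R_P^*\le\eta+\rho\beta-n^{-1}\sum_i\lambda_iP\phi_{\lambda_i}.$$

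The martingale bound, now applied to $\lambda_ix_i$, shows that the positive part has root mean square at most $\eta+\rho\{\beta+3b_\phi/(2\sqrt n)\}$. By (3), the negative part is at most $\rho|\Theta_P(\bar k)|$. Adding these proves the risk bound.

In the convex case, averaging the predictors preserves the constraint value and does not increase the risk. Inequality (3) still bounds the negative part. ∎

### S3.2 Proof of Corollary 2

We use an elementary fact. Suppose that $\hat a$ minimizes a $\sigma$-strongly convex function $\hat\ell$ on an interval, and that $\ell-\hat\ell$ is $e$-Lipschitz. Then for every $a$,

$$\ell(\hat a)-\ell(a)\le e|\hat a-a|-\tfrac\sigma2|\hat a-a|^2\le e^2/(2\sigma).\tag{13}$$

Apply this to the true and estimated pointwise Lagrangians, with $\sigma=2$ and $e=|2(\psi_n-\psi_P)-\lambda(\kappa_n-\kappa_P)|$. Integration gives C1. Condition C2 follows from $|\psi_{n,\lambda}|\le b$.

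Where $|\kappa_n|\ge4b/\rho$, we have $\phi_\rho=-b|\kappa_n|$. Elsewhere $\phi_\rho\le-b|\kappa_n|+8b^2/\rho$. Hence $P\phi_\rho\le-b\|\kappa_n\|_1+8b^2/\rho\le0$. The argument for $-\rho$ is symmetric. ∎

### S3.3 Proof of Theorem 5

Write $r(p,a)$ for the expected loss of prediction $a$ when $Y$ is Bernoulli with mean $p$. Let $a_-$ and $a_+$ be the extreme points of $A$. Splicing the two predictors with $\Delta_\psi=\pm(a_+-a_-)$ realizes every constraint value in $[-3/4,3/4]$. Since $0\le r\le\log(1/c_0)$, Lemma 1(ii) shows that $R_P^*$ is the constrained optimum for all $\rho\ge\rho_0$.

***Upper bounds.*** Run (6) with $\rho_0$ in place of $\rho$. Let $\psi_{n,\lambda}(z)$ be the smallest minimizer over $A$ of $r\{\psi_n(z),a\}+\lambda\kappa_n(z)a$.

The difference between this objective and its true counterpart is Lipschitz in $a$, with constant $e\lesssim|\psi_n-\psi_P|+|\kappa_n-\kappa_P|$. Squared error and cross-entropy are 1-strongly convex, so (13) bounds the pointwise regret by $e^2/2$. For misclassification it is at most $e$. By overlap, $\|\kappa_n-\kappa_P\|_2\lesssim\epsilon_X$ in row (a) and $\|\kappa_n-\kappa_P\|_2\lesssim\epsilon_X+\epsilon_M$ in row (c). Thus C1 holds with a constant multiple of the tabulated $\eta$.

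Write $\Delta=\Delta_{\psi_{n,\lambda}}$ and $\bar\Delta(w)=\sum_mf_n(m\mid0,w)\Delta(m,w)$. Use the scores

$$\text{(a)}\ \ \phi_\lambda=\Delta,\qquad\text{(b)}\ \ \phi_\lambda=\kappa_n(\psi_{n,\lambda}-\tfrac12),\qquad\text{(c)}\ \ \phi_\lambda=\bar\Delta+\frac{1-x}{\pi_n(0\mid w)}(\Delta-\bar\Delta).$$

All are bounded in terms of $c_0$. The first is unbiased. The second has bias at most $\epsilon_\kappa$, because $P\kappa_P=0$. The third is the augmented inverse probability weighted score of Robins et al. (1994). Its bias is

$$E_P\Big[\Big\{\frac{\pi_P(0\mid W)}{\pi_n(0\mid W)}-1\Big\}(f_P-f_n)(1\mid0,W)\,\{\Delta(1,W)-\Delta(0,W)\}\Big],$$

which is $O(\epsilon_X\epsilon_M)$ by overlap and the Cauchy–Schwarz inequality. This proves C2.

Each $r(p,\cdot)$ is $c_0^{-1}$-Lipschitz, whereas $\rho_0|\kappa_n|\ge2/c_0$. At $\lambda=\rho_0$ the minimizer is therefore $a_-$ for $x=1$ and $a_+$ for $x=0$, so all three scores are negative. At $\lambda=-\rho_0$ they are positive. This proves C3.

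Theorem 4 gives the two stated bounds, and Lemma 3 removes the randomization. A constant predictor is feasible and has bounded risk, so also $\mathcal R_n\lesssim1$.

***Lower bounds.*** By Theorem 2, it suffices to bound $\omega(1/n)$ below by each term separately, for suitable nuisance estimates. In each case we take the estimates to be the nuisances of a law $P^\circ$ with $W\sim\nu$ and $\pi=f=1/2$. In row (a), $M$ is deleted.

*The terms involving $\rho$.* Let $T$ be either $M$ or the indicator that $W$ lies in a fixed set of $\nu$-measure $1/2$. Let $\psi_{P^\circ}$ equal $3/4$ if $X=T$ and $1/4$ otherwise. Define

$$\Gamma(\psi)=E_{P^\circ}\{(2T-1)\Delta_\psi(M,W)\}.$$

The unconstrained minimizer $\psi^\dagger$ is feasible under $P^\circ$, and $\Gamma(\psi^\dagger)\ge1/2$. With $x=\|\psi-\psi^\dagger\|_{L^2(P^\circ)}$, all three losses satisfy

$$R_{P^\circ}(\psi)-R^*_{P^\circ}\ge x^2/2,\qquad\Gamma(\psi)\ge1/2-2x.$$

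For cross-entropy, the first bound follows from Pinsker's inequality.

Suppose that $Q_\pm\in\mathcal Q$ and $\xi>0$ satisfy

$$\Theta_{Q_\pm}=\Theta_{P^\circ}\pm\xi\Gamma,\qquad P_{Q_+}+P_{Q_-}=2P^\circ,\qquad h^2(P_{Q_\pm},P^\circ)\le1/n.\tag{14}$$

In (4), use $(P^\circ,Q_+,Q_-)$ with weights $(1-\theta,\theta/2,\theta/2)$. Choose $\theta\le1/2$ so that $y=\theta\rho\xi$ equals $\min(\rho\xi/2,1/16)$. The denominator is at most 2, and the numerator is at least

$$\inf_x\{x^2/4+y(1/2-2x)\}=y/2-4y^2\ge y/4.$$

Hence $\omega(1/n)\gtrsim\min(1,\rho\xi)$.

When $T$ is the indicator, let $Q_\pm$ be the single laws obtained by giving $W$ the density $1\pm\xi(2T-1)$, with $\xi=1/(2\sqrt n)$. They belong to the model and satisfy (14). This gives the term $\rho n^{-1/2}$ in every row.

When $T=M$, fix $a,b\in(0,1/8]$. Let $Q_\pm$ be the uniform mixture, over $\sigma\in\{-1,1\}$, of the laws obtained from $P^\circ$ by setting

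$$\pi(0\mid w)=\tfrac12+\sigma a,\qquad f(1\mid0,w)=\tfrac12\pm b(2a-\sigma),\qquad f(1\mid1,w)=\tfrac12\pm b(-2a-\sigma).$$

The average of $\pi(x\mid w)f(m\mid x,w)$ over $\sigma$ is $1/4$, so $P_{Q_\pm}=P^\circ$. The average of $f(1\mid0,w)$ is $1/2\pm2ab$. Thus (14) holds with $\xi=4ab$, provided the component laws lie in the model.

In row (c), take $a=\epsilon_X/8$ and $b=\epsilon_M/8$. In row (b), take $b=1/8$. Since $|f(1\mid0,w)-f(1\mid1,w)|=4ab$, every component has $|\kappa_P-\kappa_{P^\circ}|\lesssim a$. We may therefore take $a$ to be a small multiple of $\epsilon_\kappa$. This gives the term $\rho\beta$, which in row (b) also dominates $\epsilon_\kappa^q$.

*The remaining terms of $\eta$.* Let $\psi_{P^\circ}$ equal $3/4$ if $X=1$ and $1/4$ otherwise. For misclassification, read $a\in[0,1]$ as the mixed prediction equal to 1 with probability $a$.

Under $P^\circ$, a feasible predictor has the same mean $\bar a$ in both treatment groups. By Jensen's inequality, its risk is at least $r(1/2,\bar a)\ge r(1/2,1/2)$. Hence $R^*_{P^\circ}$ is the risk of the constant $1/2$.

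Obtain $P_\pm$ by shifting one of $\psi_{P^\circ}(1,\cdot)$, $\pi(1\mid\cdot)$ or $f(1\mid1,\cdot)$ by $\pm\epsilon$. Here $\epsilon$ is one eighth of $\epsilon_Y$, $\epsilon_X$ or $\epsilon_M$, respectively, and we use only the bounds imposed in the given row. Let $Q$ be the uniform mixture of $P_+$ and $P_-$. Then $R_Q=R_{P^\circ}$ and $\Theta_{P_\pm}=\Theta_{P^\circ}$.

Let $\chi(z)=x$ for the first two shifts and $\chi(z)=x(2m-1)$ for the third. For $0<\theta\le1/4$, the predictors $\psi_\pm=1/2\pm\theta\chi$ have constraint values summing to zero. Also $\partial_ar(p,1/2)=c_r(1-2p)$, with $c_r=2$ for cross-entropy and $c_r=1$ otherwise. Taylor's theorem gives

$$R_Q^*\le\tfrac12\{R_{P_+}(\psi_+)+R_{P_-}(\psi_-)\}\le R^*_{P^\circ}-\theta\epsilon/2+8\theta^2,$$

and the last term is absent for misclassification. Choose $\theta=\epsilon/32$ if $q=2$, and $\theta=1/4$ if $q=1$. In both cases $R^*_{P^\circ}-R_Q^*\gtrsim\epsilon^q$.

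Finally, let $\lambda^\circ$ maximize $D_{P^\circ}$ over $[-\rho,\rho]$. In (4), take every $Q_j$ equal to $Q$. Give weight $v_1=(1+|\lambda^\circ|/\rho)^{-1}\ge1/2$ to the risk, and the remaining weight to the constraint criterion with the sign of $\lambda^\circ$. The denominator is 1 and the numerator is $v_1(R^*_{P^\circ}-R_Q^*)$. Thus $\omega(1/n)\gtrsim\epsilon^q$, which completes the proof. ∎
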